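# A flow proof of the product form theorem for loss systems in a random environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponential single server queue with queue length dependent rates, coupled to a countable environment. Departures may change the environment, and some environment states stop both arrivals and service. The joint process is assumed irreducible and non-explosive. Krenzler and Daduna characterized when it has a product form steady state.

We prove their theorem by rerouting probability flow. Each arrival flow is joined to an equal departure flow, and the two are replaced by a direct step. No flow between different queue lengths remains, and the condition of the theorem can be read off. The proof includes the uniqueness assertion, for finite and infinite environments.

The same pairing gives the characterization for finite waiting rooms. For product form systems with finite mean arrival rate, it also gives the steady state at departure instants, without any matrix inversion.

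## 1 Introduction

Since Jackson's work [Jac57], product form distributions have been a principal way to analyse interacting queues explicitly. They also occur when a queue interacts with a component of another kind.

**Introductory example: Production with lost sales.** A machine uses one stocked item for each job. While the stock is empty, the machine waits and new jobs are turned away. Under standard ordering policies, with Poisson arrivals and exponential service and lead times, queue length and stock size are independent in steady state [SSD+06].

Krenzler and Daduna [KD13] replaced the stock by an arbitrary countable environment. Their main result says that a product form exists exactly when a birth-death series converges and certain generators $\tilde Q(0),\tilde Q(1),\dots$ on the environment space share a stationary distribution. These generators emerge at the end of a computation with the global balance equations.

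Our proof replaces this computation by one observation. Under the proposed product measure, the flow that enters a state by an arrival equals the flow that leaves it by a departure. This flow can therefore bypass the state. Once all such bypasses are made, the flow that remains at queue length $n$ is that of $\tilde Q(n)$.

Section 2.1 describes the model, and Section 2.2 contains the theorem and its complete proof. The only result that proof quotes is the textbook criterion for ergodicity. Section 2.3 treats finite waiting rooms. Section 3 treats departure instants, where the saving is largest: the derivation in [KD13, Section 4] needs the transition matrix of the embedded chain, matrix recursions and an invertibility assumption. Section 4 collects two standard lemmata, neither of which is used for the main theorem. We do not consider non-exponential service times.

**Related work:** The theorem is [KD13, Theorem 2.5]; see also the journal version [KD15] and the thesis [Kre16]. Otten, Krenzler, Daduna and Kruse [OKDK23, Theorem 3.1] extend it to environment dynamics that depend on the queue length. Our comparisons refer to the arXiv texts of [KD13] and [OKDK23] only.

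Both papers write out the balance equations, insert the product, divide by the birth-death weights, cancel two terms and regroup the rest. Their cancellation and our bypass rest on the same birth-death relation, (2.1) below. We apply it to transitions, before any equation is formed, so that no insertion, regrouping or boundary case is needed. The uniqueness assertion is stated without proof in [KD13] and is omitted from the statement in [OKDK23].

Reasoning with probability flows is classical [Kel79]. Replacing the output of one component by a rate acting on another is the idea behind quasi-reversibility [Kel79] and the reversed compound agent theorem [Har03]; see [BM13] for random environments. For particular inventory models with constant arrival rate, Krishnamoorthy and Viswanath [KV13] use the system with zero service time, and Saffari, Asmussen and Haji [SAH13] argue through simplified auxiliary systems.

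**Notations and conventions:**

- $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Empty products equal $1$, and $1_{[\cdot]}$ is an indicator.
- A generator has finite entries, non-negative off-diagonal entries and zero row sums.
- A measure is a row vector with entries in $[0,\infty)$. It is stochastic if its entries sum to $1$.
- For a measure $x$, a generator $G$ and states $z\ne z'$, the *flow* from $z$ to $z'$ is $x(z)G(z,z')$. Thus $(xG)(z)$ is the inflow to $z$ minus the outflow from $z$. Outflows are finite, so this *net inflow* is well defined in $(-\infty,\infty]$.

## 2 The exponential model

### 2.1 The $M/M/1/\infty$ model

The environment space $K$ is countable. It is the disjoint union of a set $K_W\neq\emptyset$ of working states and a set $K_B$ of blocking states. We are given

- arrival rates $\lambda(n)>0$ for $n\in\mathbb N_0$ and service rates $\mu(n)>0$ for $n\in\mathbb N$,
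- a generator $V=(v(k,m))$ on $K$ for the spontaneous changes of the environment,
- a stochastic matrix $R$ on $K$ for the changes caused by departures.

Neither $V$ nor $R$ has to be irreducible, and no rates have to be bounded.

The process $Z=(X,Y)$ of queue length and environment lives on $E=\mathbb N_0\times K$. Its generator $Q$ has three kinds of transitions:

$$
\begin{aligned}
q((n,k),(n+1,k))&=\lambda(n), && k\in K_W &&\text{(arrivals)},\\
q((n+1,k),(n,m))&=\mu(n+1)R(k,m), && k\in K_W &&\text{(departures)},\\
q((n,k),(n,m))&=v(k,m), && k\ne m &&\text{(spontaneous changes)}.
\end{aligned}
$$

As in [KD13], **$Z$ is always assumed irreducible and non-explosive.**

We use the following textbook result [Nor97, Theorems 3.5.2, 3.5.3 and 3.6.2].

**Ergodicity criterion.** An irreducible, non-explosive Markov process with countable state space and generator $G$ is ergodic if and only if $xG=0$ has a stochastic solution. This solution is then unique and strictly positive, and it is the stationary and limiting distribution.

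### 2.2 Steady state distribution

Let $I_W$ be the diagonal matrix with entries $1_{[k\in K_W]}$, and put

$$
\rho(n):=\prod_{i=0}^{n-1}\frac{\lambda(i)}{\mu(i+1)},\qquad C:=\sum_{n=0}^\infty\rho(n),\qquad \xi(n):=C^{-1}\rho(n),
$$

with $\infty^{-1}=0$. By definition,

$$
\rho(n)\lambda(n)=\rho(n+1)\mu(n+1),\qquad n\in\mathbb N_0. \tag{2.1}
$$

**Theorem 2.1** (Krenzler and Daduna).

**(a)** For $n\in\mathbb N_0$, the matrix $\tilde Q(n):=\lambda(n)I_W(R-I)+V$ is a generator on $K$, with off-diagonal entries

$$
\tilde q(n;k,m)=\lambda(n)R(k,m)1_{[k\in K_W]}+v(k,m).
$$

**(b)** The following statements are equivalent, with the same $\theta$ in both.

- **(i)** $Z$ is ergodic, and its steady state is $\pi(n,k)=\xi(n)\theta(k)$ for a stochastic vector $\theta$.
- **(ii)** $C<\infty$, the equation $\theta\tilde Q(0)=0$ has exactly one strictly positive stochastic solution $\theta$, and this solution satisfies $\theta\tilde Q(n)=0$ for all $n\in\mathbb N$.

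**Remark 2.2.** We take the uniqueness in (ii) in its strong sense: it concerns the single equation $\theta\tilde Q(0)=0$. Step 3 below serves only this purpose.

*Proof of Theorem 2.1.* **(a)** The off-diagonal entries are non-negative, and the rows of $R-I$ and of $V$ sum to zero.

**(b)** *Step 1: The bypass.* Let $\theta$ be any measure on $K$ and put $x(n,k):=\rho(n)\theta(k)$. We claim that

$$
(xQ)(n,\cdot)=\rho(n)\,\theta\tilde Q(n),\qquad n\in\mathbb N_0. \tag{2.2}
$$

Fix $n\in\mathbb N_0$ and $k\in K_W$. Arrivals carry the flow $c=\rho(n)\lambda(n)\theta(k)$ from $(n,k)$ into $(n+1,k)$. By (2.1), departures carry the same amount $c$ out of $(n+1,k)$, and the fraction $R(k,m)$ of it goes to $(n,m)$. For all $m$, replace

$$
(n,k)\xrightarrow{\ c\ }(n+1,k)\xrightarrow{\ cR(k,m)\ }(n,m)
\qquad\text{by}\qquad
(n,k)\xrightarrow{\ cR(k,m)\ }(n,m).
$$

The end points send and receive what they did before, and the middle state loses $c$ from both its inflow and its outflow. A loop $m=k$ counts as both inflow and outflow and can be dropped.

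Make this replacement for all $n\in\mathbb N_0$ and $k\in K_W$. Each state is a middle state at most once, and no net inflow changes. All arrival and departure flows have now been removed. Together with the spontaneous changes, what remains is the flow $\rho(n)\theta(k)\tilde q(n;k,m)$ from $(n,k)$ to $(n,m)$, for $k\ne m$. Its net inflow is the right side of (2.2).

*Step 2: The equivalence.* If (ii) holds, then $\xi(n)\theta(k)$ is stochastic and solves $\pi Q=0$ by (2.2). The ergodicity criterion gives (i).

If (i) holds, then $C<\infty$ because $\pi\neq0$, and (2.2) gives $\theta\tilde Q(n)=0$ for all $n\in\mathbb N_0$. Strict positivity and uniqueness follow from the ergodicity criterion for $\tilde Q(0)$, whose hypotheses we now check.

*Step 3: $\tilde Q(0)$ is irreducible and non-explosive.* If a transition of $Z$ changes the environment from $k$ to $m\ne k$, then $\tilde q(0;k,m)>0$. So paths of $Z$ project to paths of $\tilde Q(0)$, which is therefore irreducible. For finite $K$ this completes the proof.

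For infinite $K$, take an independent Poisson process of rate $\lambda(0)$, with first point $T$. A $\tilde Q(0)$-process is obtained by running a $V$-process between the Poisson points and applying $R$ at each point at which the state lies in $K_W$. It thus suffices to show that the $V$-process, started in any $k$, has explosion time $\zeta=\infty$ almost surely.

Start $Z$ in $(0,k)$, with $T$ as the time at which the first customer requests admission. Until $T$ its environment is this $V$-process. Hence

$$
0=P(Z\text{ explodes})\ge P(\zeta<T)=\mathbb E\,e^{-\lambda(0)\zeta},
$$

and $\zeta=\infty$ almost surely. ∎

**Remark 2.3.** A bypass merges an arrival and a departure into one step, so $\tilde Q(n)$ describes the environment when customers arrive at rate $\lambda(n)$ and are served in zero time. This explains why the service rates do not appear in the equations for $\theta$.

Steps 1 and 2 also apply to matrices $V_n$ and $R_n$ that depend on the queue length. Then (2.2) holds with $\tilde Q(n)=\lambda(n)I_W(R_{n+1}-I)+V_n$. With the uniqueness assertion left out, this proves [OKDK23, Theorem 3.1].

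Since (2.2) holds for every measure $\theta$, it also shows that for constant arrival rate an ergodic system always has product form. This is stated in [KD13, Section 2.2]. For infinite $K$, the existence of $\theta$ needs an argument.

**Corollary 2.4.** Let $\lambda(n)=\lambda$ for all $n$, and let $Z$ be ergodic. Then $\pi(n,k)=\xi(n)\theta(k)$, where $\theta$ is the unique stochastic solution of $\theta\tilde Q(0)=0$.

*Proof.* All $\tilde Q(n)$ equal $\tilde Q(0)$. This generator is irreducible and non-explosive by Step 3, which used only the standing assumptions. By Lemma 4.1(a), there is a measure $\theta\neq0$ with $\theta\tilde Q(0)\le0$. By (2.2), the measure $x(n,k)=\rho(n)\theta(k)$ satisfies $xQ\le0$, so it is a multiple of $\pi$ by Lemma 4.1(b). Both factors are therefore summable, and normalizing them gives (i) of Theorem 2.1. The description of $\theta$ follows as in Step 2. ∎

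### 2.3 Finite capacity loss systems

With $N\ge0$ waiting places, the state space is $\{0,\dots,N+1\}\times K$, and there are no arrivals at queue length $N+1$. The process is again assumed irreducible and non-explosive. In this subsection $\xi$ is $\rho$ normalized on $\{0,\dots,N+1\}$, and $\tilde Q(N+1):=V$.

**Theorem 2.5** ([KD13, Section 2.3]). For a stochastic vector $\theta$ on $K$, the following statements are equivalent.

- **(i)** $Z$ is ergodic with steady state $\xi(n)\theta(k)$.
- **(ii)** $\theta$ is strictly positive and $\theta\tilde Q(n)=0$ for $0\le n\le N+1$.
- **(iii)** $\theta$ is strictly positive, $\theta V=0$, the set $K_W$ is closed under $R$, and the restriction of $\theta$ to $K_W$ is invariant for the restriction of $R$ to $K_W$.

*Proof.* The bypasses for $0\le n\le N$ remove all arrival and departure flows. At queue length $N+1$ only the flow of $V$ remains. So (2.2) holds for $0\le n\le N+1$, and the ergodicity criterion gives (i) ⇔ (ii).

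The equations in (ii) amount to $\theta V=0$ and $\theta I_WR=\theta I_W$. Since $\theta$ is strictly positive, the $K_B$-coordinates of the second equation say that $K_W$ is closed under $R$. Its $K_W$-coordinates are the invariance in (iii). ∎

## 3 Embedded Markov chains analysis

We return to the infinite waiting room. Let $\hat Z$ be the Markov chain of the states of $Z$ immediately after departures.

**Theorem 3.1.** Suppose that the equivalent statements of Theorem 2.1(b) hold and that $\Lambda:=\sum_n\xi(n)\lambda(n)<\infty$. Then $\hat Z$ has exactly one stationary distribution, namely

$$
\hat\pi(n,m)=\frac{\xi(n)\lambda(n)}{\Lambda}\,\hat\theta(m),
\qquad
\hat\theta:=\frac{\theta I_WR}{\sum_{k\in K_W}\theta(k)}.
$$

In particular, if the arrival rate is constant and $Z$ is ergodic, then $\hat\pi(n,m)=\xi(n)\hat\theta(m)$.

*Proof.* By Step 1, the departure flow into $(n,m)$ under $\pi$ is

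$$
\sum_{k\in K_W}\xi(n)\lambda(n)\theta(k)R(k,m)=\xi(n)\lambda(n)\,(\theta I_WR)(m).
$$

Its total is $\Lambda\sum_{k\in K_W}\theta(k)\in(0,\infty)$, so Lemma 4.2 applies. The last statement follows with Corollary 2.4. ∎

**Remark 3.2.** For constant arrival rate, this distribution was found in [KD13, Section 4.2] under the assumption that $\lambda I_W-V$ is invertible. If $R(k,m)=0$ for all $k\in K_W$, then no departure leads to a state $(n,m)$. Such states are inessential for $\hat Z$, and $\hat\theta(m)=0$.

## 4 Useful lemmata

Both lemmata are standard. The first is the theory of subinvariant measures [Sen81, Chapter 5], applied to the jump chain. It is used only in Corollary 2.4.

**Lemma 4.1.** Let $G$ be an irreducible generator on a countable set.

**(a)** There is a measure $x\ne0$ with $xG\le0$.

**(b)** If $G$ generates an ergodic process, every such measure is a multiple of the stationary distribution.

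The second lemma is used only in Theorem 3.1. We include a proof because the embedded chain may be reducible or periodic.

**Lemma 4.2.** Consider an ergodic Markov process on a countable set, with rates $q$ and stationary distribution $\pi$. For a set $D$ of transitions, put

$$
\varphi(z):=\sum_{y:\,(y,z)\in D}\pi(y)q(y,z),\qquad \Phi:=\sum_z\varphi(z).
$$

If $0<\Phi<\infty$, then $p:=\varphi/\Phi$ is the unique stationary distribution of the chain observed immediately after the jumps in $D$.

*Proof.* We use the ergodic theorem for jump counts [Ser09, Chapter 4]. For any set $A$ of transitions and any initial state, the number of jumps in $A$ up to time $t$, divided by $t$, converges almost surely to $\sum_{(y,z)\in A}\pi(y)q(y,z)$.

It follows that there are infinitely many jumps in $D$, and that the fraction of them ending in $z$ tends to $p(z)$. Let $\mathbf P$ be the transition matrix of the observed chain. Taking expectations gives

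$$
\frac1j\sum_{i=1}^{j}\mathbf P^i(y,z)\longrightarrow p(z)\qquad\text{for all }y,z. \tag{4.1}
$$

Fatou's lemma yields $p\mathbf P\le p$. Equality holds because both sides have total mass $1$. If $p'$ is any stationary distribution, averaging (4.1) over $y$ with weights $p'(y)$ gives $p'=p$ by dominated convergence. ∎
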